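# Bending light on data: Coherent states on random-walk graphs and the Hölder exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Kumar and Sarovar recover geodesics of a sampled manifold by propagating coherent states with a graph Laplacian, assuming that the sampling density is smooth. We determine how far this assumption can be weakened. We work with Gaussian weights on a smooth closed manifold, their relation between bandwidth and wavelength, and a sample size that is a sufficiently large power of the inverse wavelength. If the density is positive and has modulus of continuity $o(r^{3/4})$, every state follows its geodesic. For the random-walk Laplacian in dimension at least two this is optimal. There, for times below the injectivity radius and along a subsequence of wavelengths, a $C^{3/4}$ density can steer a given state arbitrarily close to any point within its travel distance. Below the exponent $3/4$, such steering is generic in the sense of Baire. Fully normalizing the graph by the density strictly enlarges the admissible class.**

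A dataset records two things at once: the shape of the set on which measurements can fall, and how often the experiment visits each part of it. Geometric data analysis tries to recover the first without being misled by the second.

Kumar and Sarovar [1] approach this problem with waves. From $N$ samples of a manifold $\mathcal M$ they form a graph Laplacian $\Delta_{\epsilon,N}$ of bandwidth $\sqrt\epsilon$. They apply $e^{-it\sqrt{\Delta_{\epsilon,N}}}$ to a coherent state of wavelength $h$ and width $\sqrt h$, where $\epsilon=h^{2+\alpha}$ and $\alpha\ge1$. Building on [2], they show that the state travels along a geodesic. The sampling density enters the generator only through lower-order terms, so they observe that there is no need to normalize it away.

That observation concerns smooth densities. A rough density has structure at the scale of the wavelength, and such structure diffracts. We ask how much roughness the method tolerates. Throughout, the weights are Gaussian, the manifold is smooth and closed, the density is positive, and $N$ is at least a suitable power of $1/h$.

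Our first result, Theorem 1, is that no derivative of the density is needed. If its modulus of continuity is $o(r^{3/4})$, then with high probability every propagated state is close in mean square to a scalar multiple of the free wave. For a $C^\beta$ density with $3/4<\beta\le1$, the error is $O(h^{\beta-3/4})$.

Our second result, Theorem 2, shows that this is the limit for the random-walk Laplacian used in the main algorithm of [1], on every manifold of dimension at least two. Fix a starting point, a direction, a time $T$ below the injectivity radius, and a target within distance $T$. For any prescribed accuracy, there is a $C^{3/4}$ density, uniformly close to a constant, that delivers the state to the target along a subsequence of wavelengths. For $\beta<3/4$, take a generic density in the $C^\beta$ closure of the smooth ones, and a generic initial condition. Then the state has subsequential limits at *every* point of the ball of radius $T$.

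The normalization of the graph therefore matters. With the full density normalization of diffusion maps [3], Theorem 1 gives convergence as soon as $\beta>2/(2+\alpha)$, and this number is at most $2/3$. Between the two exponents, the same data can give the correct ray with one normalization and an arbitrary destination with the other.

A heuristic count explains the exponent. A ripple of height $\delta$ and period $h$ in the density scatters amplitude at the rate $\delta/h$. A scattered wave leaves the moving packet after a time $\sqrt h$. If the contributions of the $h^{-1/2}$ successive time intervals are orthogonal, their total size is
$$\frac{\delta}{h}\cdot h^{1/2}\cdot h^{-1/4}=\delta h^{-3/4}.$$
To prove the upper bound, we must exclude the possibility that multiply scattered waves accompany the packet. An energy flux identity does this without differentiating the density. For the lower bound, we write a thin diffraction grating into the density along a short piece of the ray, and show that it turns almost all of the packet in a chosen direction.

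The counterexamples concern prescribed or Baire-generic rays. We make no claim about the proportion of rays that fail at one wavelength. We also do not optimize the sample size or the exponent for the fully normalized graph.

# Supplementary Material

## I. OVERVIEW

Section II proves the positive result. We first compare the free wave with the wave of a weighted Laplacian, and then compare the latter with the dynamics on the graph. Section III constructs the misdirecting densities and uses the same comparison to carry them to the graph. Section IV discusses earlier work and the origins of the methods.

## II. METHODS AND THEORY

### II.A. Notation

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $\nu$. Write $d$ for its geodesic distance, $\operatorname{inj}$ for its injectivity radius, and $\Delta=-\operatorname{div}\nabla\ge0$. An unmarked norm of a function is that of $L^2(\mathcal M)$.

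The samples $v_1,\dots,v_N$ are independent, with a continuous positive density $q$. Set
$$\omega(r)=\sup\{|\log q(x)-\log q(y)|:\ d(x,y)\le r\}.$$
Subdividing geodesics gives $\omega(ar)\le(1+a)\omega(r)$.

Fix $\alpha\ge1$ and $\lambda\in[0,1]$. Put $k=1/h$ and $\epsilon=h^{2+\alpha}$, and define
$$K(x,y)=(2\pi\epsilon)^{-\nu/2}e^{-|x-y|^2/2\epsilon},\qquad d_i=\frac1N\sum_jK(v_i,v_j),\qquad w_{ij}=\frac{K(v_i,v_j)}{(d_id_j)^\lambda}.$$
The graph Laplacian, scaled to have unit wave speed, and its propagator are
$$(\Delta_{\epsilon,N}u)_i=\frac2\epsilon\,\frac{\sum_jw_{ij}(u_i-u_j)}{\sum_jw_{ij}},\qquad U^t=e^{-it\sqrt{\Delta_{\epsilon,N}}}.$$
The random-walk Laplacian is the case $\lambda=0$. Full density normalization is the case $\lambda=1$.

For $\zeta=(x_0,p_0)$ in the unit tangent bundle, let $(x_t,p_t)$ be its geodesic trajectory, viewed in $\mathbb R^{2D}$. The coherent state at $\zeta$ is
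$$\psi(x)=c_h\exp\Big(-\frac{|x-x_0|^2}{2h}+\frac ih\,p_0\cdot(x-x_0)\Big),\qquad\|\psi\|=1.$$
We write $[g]$ for the restriction of $g$ to the samples, and $\|u\|_N^2=N^{-1}\sum_j|u_j|^2$. The output of the algorithm is the probability measure $\pi_t$ on the samples proportional to $|U^t[\psi]|^2$. Its mean is the expected position used in [1].

In Section II, implicit constants may depend on $\mathcal M$, $\alpha$, the time horizon $T$ and an upper bound for $|\log q|$. We always take $h$ sufficiently small.

### II.B. Geodesics under a rough density

**Theorem 1.** *There is $\gamma=\gamma(\nu,\alpha)$ with the following property. Let $T>0$, let $h$ be sufficiently small, and let $N\ge h^{-\gamma}$. Set*
$$E=h^{1/3}+\frac{\omega(\sqrt\epsilon)}h+(1-\lambda)\Big(\frac{\omega(h)}{h^{3/4}}+\frac{\omega(h^{4/3})}h\Big),\qquad\vartheta=\frac{\epsilon}{8h^3}.$$
*With probability at least $1-e^{-1/h}$, simultaneously for all $\zeta$ and $0\le t\le T$,*
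$$\Big\|U^t[\psi]-e^{i\vartheta t}\Big(\frac{q(x_0)}{q(x_t)}\Big)^{1-\lambda}\big[e^{-it\sqrt\Delta}\psi\big]\Big\|_N\lesssim E,\qquad\int d(x,x_t)^2\,d\pi_t(x)\lesssim E^2.$$

Since $\sqrt\epsilon\le h^{3/2}$, the theorem has three consequences.

- If $\omega(r)=o(r^{3/4})$, then $E\to0$ for every $\lambda$.
- If $q\in C^\beta$ with $3/4<\beta\le1$, then $E=O(h^{\beta-3/4})$.
- If $\lambda=1$ and $q\in C^\beta$ with $\beta>2/(2+\alpha)$, then $E\to0$.

The proof is completed at the end of Section II.D.

### II.C. Continuum dynamics

We use two standard consequences of Egorov's theorem [4, Chapters 11 and 15]. Both hold uniformly on bounded time intervals.

First, the free wave $f(t)=e^{-it\sqrt\Delta}\psi$ satisfies, uniformly in $\zeta$,
$$\big\||x-x_t|f\big\|+\|(h\nabla-ip_t)f\|+\|(ih\partial_t-1)f\|\lesssim\sqrt h.\tag{1}$$
Indeed, the expectation of an observable in the state $f(t)$ is its symbol at $(x_t,p_t)$ up to $O(h)$. Each squared norm in (1) is the expectation of an observable whose symbol vanishes there.

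Second, suppose that an $L^2$-bounded family is microlocalized in a compact set of unit covectors. Then its free evolution is $O(h^\infty)$ outside any neighborhood of the points reached at that time by the corresponding geodesics.

The following form of Duhamel's formula allows us to work with second-order wave equations.

**Lemma 1.** *Let $H\ge0$ be self-adjoint with an orthonormal eigenbasis. Let $u\in C^2([0,T];\operatorname{Dom}H)$ and $r=(\partial_t^2+H)u$. In the norm of the underlying Hilbert space,*
$$\|u(T)-e^{-iT\sqrt H}u(0)\|\le2h\sup_t\|(i\partial_t-k)u\|+\sup_\Phi\Big|\int_0^T\langle\Phi,r\rangle\,dt\Big|.$$
*Here $\Phi$ ranges over solutions of $(\partial_t^2+H)\Phi=0$ that lie in the span of finitely many eigenvectors and satisfy*
$$\|\Phi\|\le h,\qquad\|\partial_t\Phi\|\le1,\qquad\|\sqrt H\,\Phi\|\le1.\tag{2}$$

*Proof.* Put $u^\sharp=(\sqrt H+k)^{-1}(\sqrt H+i\partial_t)u$. Then $\|u^\sharp-u\|\le h\|(i\partial_t-k)u\|$, and
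$$i\partial_t\big(e^{it\sqrt H}u^\sharp\big)=-e^{it\sqrt H}(\sqrt H+k)^{-1}r.$$
Integrate in time and pair with a unit vector $g$ in the span of finitely many eigenvectors. The resulting test function $\Phi=(\sqrt H+k)^{-1}e^{-it\sqrt H}g$ satisfies (2). ∎

For a smooth real function $W$, let $\varrho=e^W$ and
$$L=-\varrho^{-2}\operatorname{div}(\varrho^2\nabla)=\Delta-2\nabla W\cdot\nabla.$$
This operator is self-adjoint and nonnegative on $L^2(\varrho^2dx)$. The next estimate involves no derivative of $W$.

**Proposition 1.** *Suppose that $\|W\|_\infty\lesssim1$, and that $|W(x)-W(y)|\le\delta$ whenever $d(x,y)\le h$. Then, for $0\le t\le T$,*
$$\Big\|e^{-it\sqrt L}\psi-\frac{\varrho(x_0)}{\varrho(x_t)}f(t)\Big\|\lesssim\sqrt h+\delta h^{-3/4}.$$

*Proof.* We may assume $\delta\le h^{3/4}$. Let $\varrho_0$ be a mollification of $\varrho$ at scale $h$, and put $R=\varrho^2/\varrho_0^2-1$. Then
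$$\|R\|_\infty\lesssim\delta,\qquad\|\nabla\varrho_0\|_\infty\lesssim\delta k.$$
We apply Lemma 1 to $H=L$ and $u=f/\varrho_0$. By (1), its first error term is $O(\sqrt h)$.

For the second term, start from $\langle\Phi,r\rangle=\int\varrho^2(\bar\Phi\,\partial_t^2u+\nabla\bar\Phi\cdot\nabla u)$. Subtract the free wave equation tested against $\varrho_0\bar\Phi$. This gives
$$\langle\Phi,r\rangle=\int R\varrho_0\big(\bar\Phi\,\partial_t^2f+\nabla\bar\Phi\cdot\nabla f\big)-\int\nabla\varrho_0\cdot\nabla(\bar\Phi f)-\int Rf\,\nabla\varrho_0\cdot\nabla\bar\Phi.\tag{3}$$
The last integral is $O(\delta^2k)$, which is acceptable. It suffices to estimate the time integrals of the other two over an interval $I\subset[t_0,t_0+a]$, where $a=\operatorname{inj}/3$.

*Derivatives along a light cone.* Set $\varphi(x)=t_0-a+d(x,x_{t_0-a})$. Then $|\nabla\varphi|=1$ almost everywhere. For $t\in I$, the function $\varphi$ is smooth near $x_t$, and
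$$|t-\varphi(x)|+|\nabla\varphi(x)-p_t|\lesssim|x-x_t|.$$
Define
$$G=\nabla+(\nabla\varphi)\,\partial_t,\qquad m=\big(1+(t-\varphi)^2/h\big)^{1/2}.$$
From (1) and $m\lesssim h^{-1/2}$ we obtain
$$\|mf\|\lesssim1,\qquad\|m\nabla f\|\lesssim k,\qquad\|Gf\|\lesssim k\sqrt h.\tag{4}$$

*The flux bound.* The energy density $\mathfrak e=\varrho^2(|\partial_t\Phi|^2+|\nabla\Phi|^2)$ satisfies $\partial_t\mathfrak e=2\operatorname{div}\big(\varrho^2\operatorname{Re}(\partial_t\bar\Phi\,\nabla\Phi)\big)$. Integration by parts therefore gives
$$\frac d{dt}\int\mathfrak e\,\arctan\frac{t-\varphi}{\sqrt h}\,dx=\frac1{\sqrt h}\int\frac{\varrho^2|G\Phi|^2}{m^2}\,dx.$$
The total energy is at most $2$ by (2). Hence
$$\int_I\|m^{-1}G\Phi\|\,dt\lesssim h^{1/4}.\tag{5}$$

*The two main terms.* Since $|\nabla\varphi|=1$, we have the identities
$$\bar\Phi\,\partial_t^2f+\nabla\bar\Phi\cdot\nabla f=G\bar\Phi\cdot\nabla f-\partial_t\bar\Phi\,\nabla\varphi\cdot Gf+\partial_t(\bar\Phi\,\partial_tf),$$
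$$\nabla(\bar\Phi f)=f\,G\bar\Phi+\bar\Phi\,Gf-(\nabla\varphi)\,\partial_t(\bar\Phi f).$$
The functions $R$, $\varrho_0$ and $\varphi$ do not depend on time, so the total time derivatives give only endpoint terms. By (2), (4) and (5), the first two terms of (3) contribute at most a constant times
$$\delta\big(kh^{1/4}+k\sqrt h+1\big)+\delta k\big(h^{1/4}+\sqrt h+h\big)\lesssim\delta h^{-3/4}.$$

We have shown that $e^{-it\sqrt L}(\psi/\varrho_0)=f(t)/\varrho_0+O(\sqrt h+\delta h^{-3/4})$ in $L^2$. Finally, $|\varrho_0(x)-\varrho(x_t)|\lesssim\delta(1+k|x-x_t|)$. By (1), replacing $\varrho_0$ by the constant $\varrho(x_0)$ at time $0$, and by $\varrho(x_t)$ at time $t$, costs $O(\delta h^{-1/2})$. ∎

### II.D. Data-driven dynamics

Put $\sigma=h^{4/3}$, a scale between $\sqrt\epsilon$ and $h$.

**Proposition 2.** *Suppose that $W$ is smooth and that, with fixed implicit constants,*
$$\omega(\sqrt\epsilon)+\|W-(1-\lambda)\log q\|_\infty\lesssim\eta h,\qquad\|\nabla^jW\|_\infty\lesssim_j\eta h\sigma^{-j}\quad(j\ge1),\tag{6}$$
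*where $h^{1/3}\le\eta\le\eta_0$ and $\eta_0$ is a sufficiently small constant. There is $\gamma=\gamma(\nu,\alpha)$ such that, for $N\ge h^{-\gamma}$ and with probability at least $1-e^{-1/h}$,*
$$\big\|U^t[\psi]-e^{i\vartheta t}\big[e^{-it\sqrt L}\psi\big]\big\|_N\lesssim\eta\qquad\text{for all }\zeta\text{ and }0\le t\le T.$$

We need only a crude sampling estimate.

**Lemma 2.** *For each $\gamma_0>0$ there is $\gamma=\gamma(\nu,\gamma_0)$ with the following property. If $\theta$ is a deterministic function with $\|\theta\|_\infty\lesssim1$, and $N\ge h^{-\gamma}$, then with probability at least $1-\frac12e^{-1/h}$,*
$$\Big|\frac1N\sum_j\theta(v_j)g(v_j)-\int\theta gq\Big|\le h^{\gamma_0}\|g\|_{C^1}\qquad\text{for all }g\in C^1(\mathcal M).$$

*Proof.* Partition $\mathcal M$ into $O(h^{-\nu(\gamma_0+1)})$ cells of diameter at most $h^{\gamma_0+1}$. Take $\gamma=2(\nu+1)(\gamma_0+1)+2$. By Hoeffding's inequality and a union bound, with the stated probability the discrepancy for the indicator of every cell is at most $h^{(\nu+1)(\gamma_0+1)}$. Now replace $g$ by a constant on each cell. ∎

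*Proof of Proposition 2.* Let $u(t)=e^{-it\sqrt L}\psi$.

*Step 1: Sobolev bounds.* Put $\mu_j=k^j$ for $0\le j\le4$, and $\mu_j=k^4\sigma^{4-j}$ for $j=5,6$. By (6), $\|\nabla^jW\|_\infty\lesssim\eta\mu_{j+1}/\mu_1$ for $1\le j\le5$. The ratios $\mu_{j+1}/\mu_j$ are nondecreasing, so
$$\|\nabla^jW\|_\infty\,\mu_l\lesssim\eta\mu_{j+l}\qquad(j,l\ge1,\ j+l\le6).\tag{7}$$
The derivatives of $\varrho$ obey the same bounds as those of $W$.

Let $\|g\|_*=\max_{l\le6}\|g\|_{H^l}/\mu_l$. Each term of $(L^n-\Delta^n)g$ contains a derivative of $W$, differentiates $g$ at least once, and has at most $2n$ derivatives in total. Thus (7) gives
$$\|(L^n-\Delta^n)g\|\lesssim\eta\mu_{2n}\|g\|_*\qquad(n\le3).\tag{8}$$
Elliptic regularity for $\Delta$ and interpolation give $\|g\|_*\asymp\max_{0\le n\le3}\|\Delta^ng\|/\mu_{2n}$. For small $\eta_0$, (8) lets us replace $\Delta$ by $L$ in this equivalence.

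The evolution commutes with $L$ and is uniformly bounded on $L^2$. Direct differentiation gives $\|\psi\|_*\lesssim1$ and $\|(\Delta^n-k^{2n})\psi\|\lesssim\sqrt h\,k^{2n}$. Consequently,
$$\|u\|_*\lesssim1,\qquad\|(\Delta^2-k^4)u\|\lesssim\eta k^4,\qquad\|(i\partial_t-k)u\|\lesssim h\|(L-k^2)u\|\lesssim\eta k.\tag{9}$$
The same argument with weights $\sigma^{-j}$ gives $\|u\|_{H^j}\lesssim_j\sigma^{-j}$ for every fixed $j$.

*Step 2: the integral operator.* Write $K$ also for the operator with kernel $K(x,y)$. For $\mathsf r=2,\infty$ we have
$$\|Kg-g-\epsilon P_1g-\epsilon^2P_2g\|_{L^{\mathsf r}}\lesssim\epsilon^3\|g\|_{W^{6,\mathsf r}}.$$
Here $P_1+\Delta/2$ is multiplication by a smooth function, and $P_2-\Delta^2/8$ is a differential operator of order at most three.

This is the usual Gaussian expansion [3, 5]. One substitutes $y=\exp_x(\sqrt\epsilon z)$ and uses Taylor's formula with integral remainder. Odd terms integrate to zero. The remainder consists of Gaussian averages of derivatives of $g$ along geodesics, and these averages are bounded on $L^{\mathsf r}$ by invariance of Liouville measure.

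Define $L_\epsilon u=\frac2\epsilon\big(u-K(\varrho u)/K\varrho\big)$. Then, in $L^2$,
$$(K\varrho)L_\epsilon u=\varrho Lu+2\epsilon\big(uP_2\varrho-P_2(\varrho u)\big)+O\big(\epsilon^2(\|\varrho\|_{C^6}+\|\varrho u\|_{H^6})\big).$$
By (6), (7) and (9), the remainder is $O(\epsilon^2(\mu_6+\eta k^7))$. This is $O(\eta k)$, since $\epsilon\le h^3$, $\mu_6=k^{20/3}$ and $\eta\ge h^{1/3}$.

In the middle term, the contributions in which $u$ is not differentiated cancel. By (7), this term equals $-\frac\epsilon4\varrho\Delta^2u+O(\eta k)$. Also $K\varrho/\varrho=1+O(\epsilon\|\varrho\|_{C^2})=1+O(h^{4/3})$. Using (9), we conclude that
$$L_\epsilon u=Lu-\tfrac14\epsilon k^4u+O(\eta k).$$
Since $2\vartheta k=\epsilon k^4/4$ and $\vartheta\le1/8$, the function $\tilde u=e^{i\vartheta t}u$ satisfies
$$\|(\partial_t^2+L_\epsilon)\tilde u\|+\|(i\partial_t-k)\tilde u\|\lesssim\eta k.\tag{10}$$

*Step 3: the samples.* Apply Lemma 2 with the weights $1$ and $\theta=\varrho/q$. The kernel, $f$, $\tilde u$, $\partial_t^2\tilde u$ and the functions in (10) have $C^1$ norms $O(h^{-C})$, with $C=C(\nu,\alpha)$. So do their pairwise products. By choosing $\gamma_0$ large, we may replace sums by integrals with error smaller than any required power of $h$, uniformly in $\zeta$ and $t$. In particular,
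$$d_i=q(v_i)\big(1+O(\epsilon+\omega(\sqrt\epsilon))\big).$$

Let $H'$ be the graph Laplacian with weights $w'_{ij}=K(v_i,v_j)\theta(v_i)\theta(v_j)$. Then $H'[\tilde u]=[L_\epsilon\tilde u]+O(1)$ entrywise, so
$$\|(\partial_t^2+H')[\tilde u]\|_N\lesssim\eta k,\qquad\|[\partial_t^2\tilde u]\|_N+\|H'[\tilde u]\|_N\lesssim k^2.$$
By (6), $w_{ij}=(1+O(\eta h))w'_{ij}$.

The matrix $H=\Delta_{\epsilon,N}$ is self-adjoint for $\langle a,b\rangle_w=N^{-2}\sum_{i,j}w_{ij}\bar a_ib_i$, whose norm is equivalent to $\|\cdot\|_N$. Its form is
$$\langle a,Hb\rangle_w=\frac1{\epsilon N^2}\sum_{i,j}w_{ij}(\bar a_i-\bar a_j)(b_i-b_j).$$
The same holds for $H'$ and $w'$, and the energy of $[\tilde u]$ is $O(k^2)$. For $\Phi$ satisfying (2), Cauchy–Schwarz in these sums gives
$$\langle\Phi,(\partial_t^2+H)[\tilde u]\rangle_w=\langle\Phi,(\partial_t^2+H')[\tilde u]\rangle_{w'}+O(\eta h)\,(hk^2+k)=O(\eta).$$
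Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* On the event of Lemma 2 with weight $1$, we have $d_i\asymp1$ and hence $\|U^t[\psi]\|_N\asymp\|[f(t)]\|_N\asymp1$. The claims are therefore trivial if $E\ge\eta_0$.

Otherwise, let $W$ be a mollification of $(1-\lambda)\log q$ at scale $\sigma$. It satisfies (6) with $\eta=E$. It also satisfies the hypothesis of Proposition 1 with $\delta\lesssim(1-\lambda)\omega(h)$. Propositions 1 and 2, with sums replaced by integrals as in Step 3, give the first estimate. The second follows from the first and (1). ∎

## III. EXAMPLES

### III.A. Densities that misdirect a ray

Fix a time $T$. We say that $q$ *sends $\zeta$ to $y$ within $\kappa$ at $(h,N)$* if
$$\Pr\big[\pi_T(B(y,\kappa))>1-\kappa\big]>1-\kappa,$$
where $B(y,\kappa)$ is the open geodesic ball.

Let $c^\beta$ be the closure of $C^\infty(\mathcal M)$ in $C^\beta(\mathcal M)$. The positive probability densities in $c^\beta$ form a Baire space. A subset of a Baire space is *residual* if it contains a countable intersection of dense open sets.

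**Theorem 2.** *Let $\nu\ge2$, $0\le\lambda<1$ and $0<T<\operatorname{inj}$. Fix any sequences $h_n\to0$ and $N_n\ge h_n^{-\gamma}$, with $\gamma$ as in Theorem 1.*

*(a) Let $\zeta$ be any initial condition, let $d(x_0,y)\le T$, and let $\kappa>0$. There is a positive density $q\in C^{3/4}$, within $\kappa$ of the uniform density in the supremum norm, that sends $\zeta$ to $y$ within $\kappa$ at $(h_n,N_n)$ for infinitely many $n$.*

*(b) Let $0<\beta<3/4$. For every $q$ in a residual set of positive densities in $c^\beta$, there is a residual set of initial conditions $\zeta$ with the following property. For every $y$ with $d(x_0,y)\le T$ and every $\kappa>0$, the density $q$ sends $\zeta$ to $y$ within $\kappa$ at $(h_n,N_n)$ for infinitely many $n$.*

Part (a) shows that, for $\nu\ge2$ and $\lambda<1$, the condition $\omega(r)=o(r^{3/4})$ cannot be relaxed to $O(r^{3/4})$. Both parts follow from a construction at one wavelength.

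**Proposition 3.** *Let $\nu,\lambda,T,\zeta,y,\kappa$ be as in Theorem 2(a), and let $B_0>0$. There is $\Lambda$ with the following property. For every smooth density $q_*$ with $|\log q_*|\le B_0$, and every sufficiently small $h$, there is a smooth positive density $q_h$ such that*
$$\|\log(q_h/q_*)\|_\infty+h\|\nabla\log(q_h/q_*)\|_\infty\le\Lambda h^{3/4},\tag{11}$$
*and $q_h$ sends $\zeta$ to $y$ within $\kappa$ at $(h,N)$ for every $N\ge h^{-\gamma}$.*

### III.B. A grating in the density

The following lemma describes how the grating empties the incoming packet. Write $z=(z_1,z')\in\mathbb R^\nu$, and let $e_1,e_2$ be the first two basis vectors. Given a nonnegative $\chi_0\in C_c^\infty(\mathbb R^{\nu-1})$, regarded as a function of $z'$, define
$$(\mathcal VA)(z)=\chi_0(z')\int_0^\infty(\chi_0A)\big(z-r(e_2-e_1)\big)\,dr.$$

**Lemma 3.** *Let $A\in C_c^\infty(\mathbb R^\nu)$, and suppose that $\chi_0>0$ on its support. Then $A_\tau=e^{-\tau\mathcal V}A$ is smooth in $(\tau,z)$ and is supported in a compact set independent of $\tau$. Moreover, $\|A_\tau\|_{L^2}\to0$ as $\tau\to\infty$.*

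*Proof.* The set
$$\big(\operatorname{supp}A+\mathbb R(e_2-e_1)\big)\cap\{z'\in\operatorname{supp}\chi_0\}$$
is compact. For each $j$, the operator $\mathcal V$ is bounded on the $C^j$ functions supported there. This proves the first assertion.

The operator acts separately on each line parallel to $e_2-e_1$. On the part of such a line where $\chi_0>0$, use the variable $\xi$ with $d\xi=\chi_0^2\,dr$, and the unknown $F=A/\chi_0$. This is an isometry of $L^2$ spaces. It turns $\mathcal V$ into the Volterra operator $F\mapsto\int_0^\xi F$ on a bounded interval.

Since $\operatorname{Re}\langle F,\mathcal VF\rangle=\frac12|\int F|^2\ge0$, the semigroup is contractive. Summing the exponential series gives
$$e^{-\tau\mathcal V}\mathbf 1_{\xi\ge\xi_0}=J_0\big(2\sqrt{\tau(\xi-\xi_0)}\big)\mathbf 1_{\xi\ge\xi_0}.$$
The Bessel function $J_0$ is bounded and vanishes at infinity, so this tends to zero in $L^2$. Step functions are dense, so the semigroup tends strongly to zero on each line. Dominated convergence over the lines finishes the proof. ∎

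*Proof of Proposition 3.*

*Step 1: the turning point.* Since $\nu\ge2$, we may move $y$ slightly and decrease $\kappa$ so that $d(x_0,y)<T$ and $y\notin\{x_t:|t|\le T\}$. By continuity, there is $s\in(0,T)$ with $d(x_s,y)=T-s$. The direction of the minimizing geodesic from $x_s$ to $y$ is not $\pm p_s$, since otherwise $y$ would be $x_T$ or $x_{2s-T}$.

Near $x_s$, choose smooth solutions $\varphi_1,\varphi_2$ of $|\nabla\varphi|=1$ such that $\nabla\varphi_1(x_t)=p_t$ and $\nabla\varphi_2(x_s)$ is the direction toward $y$. Distance functions from points slightly behind $x_s$ on the two geodesics will do.

Take a hypersurface that contains the incoming ray and is transverse to $\nabla\varphi_2$, and flow it along $\nabla\varphi_2$. This gives coordinates $x=(x^1,x')=(x^1,\dots,x^\nu)$ in which
$$x_{s+t}=te_1,\qquad\nabla\varphi_2=\partial_2,\qquad\nabla\varphi_1=\partial_1+O(|x'|).\tag{12}$$
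Put $S=\varphi_2-\varphi_1$, and shrink the chart so that $|\nabla S|$ is bounded below.

*Step 2: the parameters.* Cut off $f(s)$ to the chart, at a cost $O(\sqrt h)$, and write the result as $h^{-\nu/4}A^h(x/\sqrt h)e^{ik\varphi_1}$. By (1), the $L^2$ norms of $A^h$, $zA^h$ and $\nabla A^h$ are bounded. Hence the family $A^h$ is precompact in $L^2(\mathbb R^\nu)$.

Let $\kappa'>0$ be small, and make the following choices in order.

1. Choose finitely many profiles in $C_c^\infty$ such that each $A^h$ is within $\kappa'$ of one of them. Call that profile $A$.
2. Choose $\chi_0$ positive on all their supports.
3. By Lemma 3, choose $\tau_*$ such that $\|A_{\tau_*}\|_{L^2}\le\kappa'$ for all these profiles.
4. Choose a small length $\ell$, to be specified below, and a real $c\in C_c^\infty((0,\ell))$ with $\int c^2=\tau_*$.

We write $C_*$ for constants that depend on the chart and the first three choices, but not on $\ell$, $c$, $q_*$ or $h$. Terms $o(1)$ refer to $h\to0$ with all choices fixed.

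*Step 3: the density.* Set
$$\chi(x)=c(x^1)\chi_0(x'/\sqrt h),\qquad g=-4h^{3/4}|\nabla S|^{-2}\chi\cos(kS),$$
and let $q_h$ be the probability density proportional to $q_*e^{g/(1-\lambda)}$. The choices above will not depend on $q_*$ beyond $B_0$, so (11) holds with a suitable $\Lambda$.

Take $W=(1-\lambda)\log q_h$. Its derivatives of order $j\ge1$ are $O(h^{3/4-j})$, so (6) holds with $\eta=h^{1/12}$. Conjugation gives the nonnegative self-adjoint operator
$$H=\varrho L\varrho^{-1}=\Delta+V,\qquad V=|\nabla W|^2-\Delta W,$$
on $L^2(\mathcal M)$. Each derivative of $\chi$ costs at most $O(h^{-1/2})$. Therefore, uniformly,
$$V=2k^{5/4}\chi\,\big(e^{ikS}+e^{-ikS}\big)+O(k^{3/4}),\tag{13}$$
and $V=O(1)$ outside $\operatorname{supp}\chi$.

Until time $s$, the free wave $f$ is $O(h^\infty)$ on $\operatorname{supp}\chi$, because the ray has no self-intersection before time $T$. Lemma 1 with residual $Vf$ gives
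$$e^{-is\sqrt H}\psi=f(s)+o(1).\tag{14}$$

*Step 4: the turn.* We now measure time from $s$ and consider $t\le2\ell$. Put $\tau(t)=\int_{-\infty}^tc^2$ and $z=(x-te_1)/\sqrt h$. Define
$$a(t,x)=h^{-\nu/4}A_{\tau(t)}(z),\qquad b(t,x)=-ik^{1/4}\int_0^\infty(\chi a)(t-r,x-re_2)\,dr.$$
For small $h$, the product $\chi a$ vanishes when $t\le0$, so $b(0)=0$. Rescaling $r$ gives
$$b=-ih^{(1-\nu)/4}c(x^1)\int_0^\infty\big(\chi_0A_{\tau(t-\sqrt h\,r)}\big)\big(z-r(e_2-e_1)\big)\,dr.\tag{15}$$
Thus $|b|\le C_*h^{(1-\nu)/4}|c(x^1)|$, and on the support of $b$,
$$|x^1+x^2-t|+\sum_{j\ge3}|x^j|\le C_*\sqrt h.\tag{16}$$
For fixed $x^1$, this set has measure at most $C_*h^{(\nu-1)/2}$. Since $\int c^2=\tau_*$, we get $\|b\|\le C_*$.

A derivative $\sqrt h\,\partial_{t,x}$ falling on $z$ leaves an expression of the same form. One falling on $c$ or $\tau$ contributes $o(1)$. Hence
$$\|(\sqrt h\,\partial_{t,x})^ja\|+\|(\sqrt h\,\partial_{t,x})^jb\|\le C_*+o(1)\qquad(j\le2).\tag{17}$$

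Where $\chi\ne0$, the integrand in (15) vanishes unless both $z$ and $r$ are bounded. There $c(x^1)=c(t)+O(\sqrt h)$ and $\tau(t-\sqrt h\,r)=\tau(t)+O(\sqrt h)$. It follows that
$$-ik^{1/4}\chi b=-h^{-\nu/4}c(t)^2(\mathcal VA_{\tau(t)})(z)+o(1)$$
in $L^2$. Since $\partial_\tau A_\tau=-\mathcal VA_\tau$, we have the coupled equations
$$(\partial_t+\partial_1)a=-ik^{1/4}\chi b+o(1),\qquad(\partial_t+\partial_2)b=-ik^{1/4}\chi a.\tag{18}$$

Our approximate solution is
$$u=e^{-ikt}\Big(ae^{ik\varphi_1}+be^{ik\varphi_2}-\frac{h^{3/4}\chi}{|\nabla S|^2}\big(ae^{ik(\varphi_1-S)}+be^{ik(\varphi_2+S)}\big)\Big).$$
To compute its residual, note that if $|\nabla\varphi|=1$, then
$$(\partial_t^2+\Delta)\big(ae^{ik(\varphi-t)}\big)=e^{ik(\varphi-t)}\Big(-2ik(\partial_t+\nabla\varphi\cdot\nabla)a+ik(\Delta\varphi)a+(\partial_t^2+\Delta)a\Big).$$

By (12), (13) and (18), the transport terms cancel the potential terms with phases $\varphi_1$ and $\varphi_2$. What remains with these phases has norm at most $(C_*+o(1))k$. This follows from (17), together with $|x'|\le C_*\sqrt h$ on the support of $a$.

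The potential also produces the terms $2k^{5/4}\chi e^{-ikt}(ae^{ik(\varphi_1-S)}+be^{ik(\varphi_2+S)})$. Since
$$|\nabla(\varphi_1-S)|^2-1=|\nabla(\varphi_2+S)|^2-1=2|\nabla S|^2,$$
they are cancelled by the leading term of $\partial_t^2+\Delta$ applied to the last part of $u$. The other terms generated by that part, including its product with $V$, are $O(k^{3/4})$. We obtain
$$\|(\partial_t^2+H)u\|\le(C_*+o(1))k,\qquad\|(i\partial_t-k)u\|=o(k).$$

On $[0,2\ell]$, Lemma 1 gives an error of at most $2C_*\ell+o(1)$. Choose $\ell$ so that $2C_*\ell\le\kappa'$ and $2\ell<T-s$. At the final time, $a$ has the profile $A_{\tau_*}$, whose norm is at most $\kappa'$. Together with (14), this yields
$$\big\|e^{-i(s+2\ell)\sqrt H}\psi-b(2\ell)e^{ik(\varphi_2-2\ell)}\big\|\le C\kappa'+o(1),\tag{19}$$
where $C$ depends only on the chart.

*Step 5: the outgoing wave.* By (16), $b(2\ell)$ is supported within $O(\sqrt h)$ of the segment
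$$\Sigma=\{x^1e_1+(2\ell-x^1)e_2:\ 0\le x^1\le\ell\}.$$
Each derivative of $b$ costs $O(h^{-1/2})$. By nonstationary phase, $b(2\ell)e^{ik\varphi_2}$ is microlocalized on the graph of $d\varphi_2$ over $\Sigma$.

The corresponding geodesics left the arc $[0,\ell]e_1$ in the direction $\nabla\varphi_2$. For small $\ell$, they do not return to that arc by time $T$. Indeed, $x^2$ increases along them for a fixed length $r_0$ determined by the chart. After that, their distance from the departure point is at least $r_0>\ell$, because their lengths are below $\operatorname{inj}$. At time $T$ they lie within $O(\ell)$ of $y$. Take $\ell$ small enough that this distance is below $\kappa/4$.

The free evolution of the outgoing wave is therefore $O(h^\infty)$ on $\operatorname{supp}\chi$. As in (14), it agrees up to $o(1)$ with the evolution under $H$. By (19), the norm of $e^{-iT\sqrt H}\psi$ outside $B(y,\kappa/2)$ is at most $C\kappa'+o(1)$.

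Finally,
$$e^{-iT\sqrt L}\psi=\varrho^{-1}e^{-iT\sqrt H}(\varrho\psi),\qquad\varrho\psi=\varrho(x_0)\psi+o(1).$$
Apply Proposition 2, and apply Lemma 2 with a fixed smooth cutoff between $B(y,\kappa/2)$ and $B(y,\kappa)$. With probability at least $1-e^{-1/h}$,
$$\pi_T\big(\mathcal M\setminus B(y,\kappa)\big)\le C'\kappa'^2+o(1).$$
Here $C'$ depends only on $\mathcal M$, the chart and $B_0$. Choosing $\kappa'$ small proves the proposition. ∎

### III.C. One density for infinitely many wavelengths

*Proof of Theorem 2.* At fixed $(h,N)$, the law of the sample depends continuously on $q$ in total variation. For each sample, $\pi_T$ depends continuously on $\zeta$. Hence the condition that $q$ sends $\zeta$ to $y$ within $\kappa$ is open in $q$ for the supremum norm. By Fatou's lemma, it is also open in $\zeta$.

(a) Start from the uniform density $q^{(0)}$, and take $B_0=1+|\log q^{(0)}|$. Apply Proposition 3 repeatedly, with $q_*=q^{(j-1)}$ and $h=h_{n_j}$, to obtain $q^{(j)}$. The constant $\Lambda$ is the same at every stage.

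Choose $n_j$ increasing so quickly that $h_{n_j}\le h_{n_{j-1}}/2$ and the following hold. The bound $B_0$ is never exceeded. The total change in the density is less than $\kappa$. All later densities stay in a closed ball around $q^{(j)}$ on which the required condition at $(h_{n_j},N_{n_j})$ holds.

The uniform limit $q$ then satisfies all these conditions. By (11),
$$\omega(r)\le\Lambda\sum_j\min\big(2h_{n_j}^{3/4},\ rh_{n_j}^{-1/4}\big)\le C\Lambda r^{3/4},$$
so $q\in C^{3/4}$.

(b) Let $Z$ be a countable dense set of initial conditions, and let $Y$ be a countable dense subset of $\mathcal M$. Fix $\zeta\in Z$, a point $y\in Y$ with $d(x_0,y)\le T$, and an integer $j\ge1$. Consider the densities that send $\zeta$ to $y$ within $1/j$ at $(h_n,N_n)$ for some $n\ge j$.

This set is open. It is dense because smooth densities are dense and (11) implies $\|q_h-q_*\|_{C^\beta}=O(h^{3/4-\beta})$. The intersection over $\zeta$, $y$ and $j$ is therefore residual.

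Fix $q$ in this intersection. For $y\in Y$ and $j\ge1$, consider the initial conditions for which either $d(x_0,y)>T$, or $q$ sends $\zeta$ to $y$ within $1/j$ for some $n\ge j$. This set is open and contains $Z$, so the intersection over $y$ and $j$ is residual. Every $\zeta$ in it has the stated property, because the points of $Y$ in the closed ball of radius $T$ around $x_0$ are dense in that ball. ∎

## IV. RELATED WORK

The closest results are those of Kumar and Sarovar [1] and Kumar [2]. For smooth densities and a class of kernels that includes the Gaussian, they locate the expected position to within $O(h)$. Theorem 1 has a weaker rate in that smooth setting. Its contribution is the class of densities, whose Hölder exponent Theorem 2 shows to be optimal when $\nu\ge2$ and $\lambda<1$. We know of no earlier regularity threshold for this problem.

The normalization parameter $\lambda$ and the weighted Laplacians that it produces are due to Coifman and Lafon [3]. Quantitative work on spectra and diffusion usually assumes at least one derivative of the density. For example, the spectral estimates of [6] use Lipschitz densities, and the heat semigroup estimates of Cheng and Wu [7] use $C^3$ densities. These results do not address the transport of a high-frequency packet.

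For wave equations in the continuum, Burq, Dehman and Le Rousseau [8] prove propagation of microlocal measures for $C^1$ coefficients. Castro and Zuazua [9] use oscillating Hölder coefficients to trap high-frequency waves. Their examples already show how resonant oscillations at a sequence of scales can defeat geometric optics, and they exist for every Hölder exponent below one. This is consistent with Theorem 1, because their waves are adapted to the medium. Here the initial state is prescribed, and its width $\sqrt h$ sets the exponent $3/4$.

The proofs borrow several classical ideas. The weighted energy identity behind (5) is Alinhac's ghost weight [10]. The cancellation in $\nabla\bar\Phi\cdot\nabla f-\partial_t\bar\Phi\,\partial_tf$ is that of the basic null form [11]. Equations (18) are the two-beam equations of dynamical diffraction and volume holography, as in Takagi [12] and Kogelnik [13], and Bessel function solutions are familiar in that theory. We use them at amplitude $h^{3/4}$ in a tube of width $\sqrt h$, which is the scale at which they meet the flux bound.
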